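# FISHER INFORMATION AND EIGENVALUE OPTIMIZATION: A SHORT PROOF OF NOLL'S DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll showed that minimizing Fisher information under finitely many exact or relaxed moment constraints is dual to an optimization problem over nonnegative Neumann eigenfunctions, and that the square of the optimal eigenfunction is the optimal density. We prove this by separating two convex sets in a finite-dimensional space and completing a square. The proof works on bounded Lipschitz domains, for bounded weights which do not all have mean zero and which are linearly independent on the positivity set of some feasible density. The normalizing moment must be nonzero, a condition implicit in the original statement.

**Key words.** Fisher information, moment problems, convex duality, eigenvalue optimization, Picone identity

**AMS subject classifications.** Primary, 49N15; Secondary, 35P15, 90C25

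## 1. Introduction.

This note gives a short proof of the duality theorem behind Noll's method for reconstruction from noisy data [12, Thms. 3.4, 3.5].

Suppose a density $u\ge0$ on a bounded domain $\Omega\subset\mathbb R^n$ is known only through the conditions

$$\int_\Omega a_0u\,dx=b_0,\qquad |Au-b|\le\epsilon,\qquad\text{where } Au=\Big(\int_\Omega a_ku\,dx\Big)_{k=1}^m. \tag{1.1}$$

Exact data correspond to $\epsilon=0$ and noisy data to $\epsilon>0$. One selects the density with the least Fisher information $\int_\Omega|\nabla u|^2/u\,dx$.

*Example* 1.1 (deblurring). Let $\Omega$ be a square, $a_0\equiv1$, $b_0=1$, and let $a_1,\dots,a_m$ be normalized indicator functions of small discs. Then (1.1) prescribes local averages of an image up to a tolerance. The weights are discontinuous and the boundary has corners. Theorem 3.4 below nevertheless applies if the weights are linearly independent and some a.e. positive image satisfies (1.1). □

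The Lagrangian dual of the reconstruction problem involves $m+1$ scalar multipliers and a vector field. Noll's theorem says that the vector field may be exchanged for a nonnegative solution $v$ of a linear Neumann problem, and that $v^2$ is the desired density at the optimum. It extends the one-dimensional duality theory of Borwein, Lewis, and Noll [3].

The proof in [12] constructs multipliers twice, once from a Banach space multiplier rule and once as a subgradient of an infinite-dimensional value function. It then represents the divergence of the vector field as a measure, splits off the singular part, and computes the conjugate of an integral functional. Boundary regularity and a study of the zero set of the solution serve to remove the singular part and to match the two sets of multipliers.

We know of no other proof of the whole statement. The closest later results we know of are moment versions of Lieb's duality [11] in density functional theory, due to Garrigue [9, Thm. 3.5] and to Ehrlacher and Nenna [8, Thm. 24]. Those theorems give optimal potentials for many-particle systems with Dirichlet conditions, exact moments, and weights whose span contains the constants. They do not concern the dual with a vector field.

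Our argument uses none of the steps of [12] listed above. In section 2, a single hyperplane in $\mathbb R^{m+2}$ supplies the multipliers and makes the square root of the solution an *unconstrained* minimizer of a quadratic form. In section 3, we show that dual feasibility amounts to one inequality, (3.2), between this form and a square. The theorem is read off from the case of equality. Section 4 deduces the finite-dimensional eigenvalue program. The discretization estimates of [12] are not considered here.

The individual devices have a history. The substitution $u=v^2$ and the compactness argument for existence are taken from [12]. The use of linear independence to exclude degenerate multipliers follows Borwein and Lewis [2]. Bounding a Dirichlet form by means of a vector field goes back to Protter and Hersch; see Brasco [4, Rem. 1.4], who treats such bounds through convex duality. Formula (3.4) is a regularized Picone identity (cf. [5]), and its test function is the one used by Brezis and Ponce [7] for the strong maximum principle. Uniqueness of the multipliers is obtained as in Hohenberg and Kohn [10]. Our contribution is to arrange these ideas into a short and complete proof.

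Apart from finite-dimensional separation and basic integration and Hilbert space theory, we use Rellich's theorem and the elementary calculus of Sobolev functions [1, 13]. The latter means the chain and product rules, truncation, and the fact that $\nabla z=0$ a.e. on $\{z=0\}$. Elliptic regularity appears only after the duality has been proved, to rewrite the Neumann problem in strong form.

## 2. Separating the moments.

Throughout, $\Omega$ is a bounded connected open set with Lipschitz boundary, $a_0,\dots,a_m\in L^\infty(\Omega)$, $\epsilon\ge0$, and $H=W^{1,2}(\Omega)$. All integrals are over $\Omega$. The Fisher integrand can be written as

$$h(u,p)=\sup_{\xi\in\mathbb R^n}\Big(\xi\cdot p-\tfrac14u|\xi|^2\Big). \tag{2.1}$$

It equals $|p|^2/u$ for $u>0$, vanishes at $(0,0)$, and is $+\infty$ elsewhere. By (2.1) it is convex and positively homogeneous. Put

$$Mu=\Big(\int a_0u,\ Au\Big),\qquad C=\{(b_0,b+e):|e|\le\epsilon\}\subset\mathbb R^{m+1}.$$

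The exact and the relaxed programs of [12] are then both of the form

$$(\mathrm P)\qquad\begin{array}{ll}\text{minimize}&\mathcal I(u)=\displaystyle\int h(u,\nabla u)\\[4pt] \text{subject to}&u\in W^{1,1}(\Omega),\quad u\ge0,\quad Mu\in C.\end{array}$$

We denote its value by $\gamma\in[0,+\infty]$. For $y=(\mu,\lambda)\in\mathbb R\times\mathbb R^m$ and $z\in H$, let

$$a_y=\mu a_0+\sum_{k=1}^m\lambda_ka_k,\qquad Q_y(z)=4\int|\nabla z|^2+\int a_yz^2,$$

$$\sigma(y)=\max_{c\in C}\,y\cdot c=\mu b_0+\lambda\cdot b+\epsilon|\lambda|.$$

Note that $y\cdot Mu=\int a_yu$. A function $v\in H$ is a critical point of $Q_y$ exactly when

$$4\int\nabla v\cdot\nabla\varphi+\int a_yv\varphi=0\qquad\text{for all }\varphi\in H. \tag{2.2}$$

This is the weak form of the Neumann problem $\Delta v=\frac14a_yv$, $\partial v/\partial n_\Omega=0$. The eigenfunction program is

$$(\mathrm E)\qquad\begin{array}{ll}\text{maximize}&-\sigma(y)\\[2pt] \text{subject to}&(y,v)\in\mathbb R^{m+1}\times H\text{ satisfies (2.2)},\\[2pt] &v\ge0,\quad v\not\equiv0,\quad\displaystyle\int a_0v^2=b_0.\end{array}$$

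We make three standing assumptions.

- **(H1)** $\int a_k\ne0$ for at least one $k\in\{0,\dots,m\}$.
- **(H2)** $0\notin C$.
- **(H3)** There is $\hat u\in L^1(\Omega)$ with $\hat u\ge0$ and $M\hat u\in C$ such that $a_y=0$ a.e. on $\{\hat u>0\}$ only if $y=0$.

These follow from the hypotheses of [12]. There $\int a_0\neq0$, which gives (H1). The zero function is assumed not to be optimal, which is (H2). Finally, the program is feasible and the weights are *pseudo-Haar*, that is, linearly independent on every set of positive measure. Hence (H3) holds for every feasible $\hat u$.

We shall use the familiar relations

$$\{u\in W^{1,1}(\Omega):\mathcal I(u)<\infty\}=\{z^2:z\in H\},\qquad \mathcal I(z^2)=4\int|\nabla z|^2. \tag{2.3}$$

The formula for $\mathcal I(z^2)$ holds because $\nabla(z^2)=2z\nabla z$ and $\nabla z=0$ a.e. on $\{z=0\}$. Conversely, let $\mathcal I(u)<\infty$. Then $u\ge0$, and $4\int|\nabla\sqrt{u+\delta}|^2\le\mathcal I(u)$ for $\delta>0$. Since $\sqrt{u+\delta}\to\sqrt u$ in $L^2$ as $\delta\downarrow0$, we get $\sqrt u\in H$.

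**PROPOSITION 2.1.** *The value $\gamma$ is finite, and there exists $\bar y\in\mathbb R^{m+1}$ such that*

$$Q_{\bar y}(z)\ge\gamma+\sigma(\bar y)\qquad\text{for all }z\in H. \tag{2.4}$$

*Proof.* The sets

$$\{(r,Mu):u\in W^{1,1}(\Omega),\ \mathcal I(u)\le r<\infty\}\qquad\text{and}\qquad(-\infty,\gamma)\times C$$

are nonempty, convex, and disjoint in $\mathbb R^{m+2}$. They are therefore separated by a vector $(\alpha,y)\ne0$. By (2.3),

$$4\alpha\int|\nabla z|^2+\int a_yz^2\ge\alpha s+\sigma(y)\qquad(z\in H,\ s<\gamma).$$

Letting $s\to-\infty$ shows that $\alpha\ge0$.

Suppose $\alpha=0$. The choice $z=0$ gives $\sigma(y)\le0$. Scaling $z$ gives $\int a_yz^2\ge0$ for all $z\in H$, so $a_y\ge0$ a.e. Then

$$0\le\int a_y\hat u=y\cdot M\hat u\le\sigma(y)\le0,$$

and (H3) forces $y=0$, a contradiction.

Thus $\alpha>0$. Taking $z=0$ shows that $\gamma<\infty$, and letting $s\uparrow\gamma$ gives (2.4) with $\bar y=y/\alpha$. □

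We fix this $\bar y=(\bar\mu,\bar\lambda)$ from now on.

**PROPOSITION 2.2.** *Program* (P) *has a solution. If $\bar u$ is any solution and $\bar v=\sqrt{\bar u}$, then $(\bar y,\bar v)$ is feasible for* (E) *and $-\sigma(\bar y)=\gamma$.*

*Proof.* Choose $z_j\in H$ with $M(z_j^2)\in C$ and $4\|\nabla z_j\|_2^2\to\gamma$. Suppose $\|z_j\|_2\to\infty$ along a subsequence. By Rellich's theorem, a further subsequence of $z_j/\|z_j\|_2$ converges in $L^2$ to a function with norm one and zero gradient, hence to a nonzero constant. As $C$ is bounded, this gives $M1=0$, contrary to (H1).

So $(z_j)$ is bounded in $H$, and a subsequence converges weakly in $H$ and strongly in $L^2$ to some $z$. Then $M(z^2)\in C$ and $4\|\nabla z\|_2^2\le\gamma$, so $z^2$ solves (P).

For any solution $\bar u=\bar v^2$ we have

$$Q_{\bar y}(\bar v)=\gamma+\bar y\cdot M\bar u\le\gamma+\sigma(\bar y).$$

By (2.4), $\bar v$ minimizes $Q_{\bar y}$ on all of $H$, and the minimum is $\gamma+\sigma(\bar y)$. Hence $(\bar y,\bar v)$ satisfies (2.2). Taking $\varphi=\bar v$ there shows that the minimum is zero. Finally, $\bar v\not\equiv0$ by (H2). □

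## 3. Completing the square.

Following [12], we introduce variables $p=\nabla u$ and $e=Au-b$. For $w\in L^2(\Omega;\mathbb R^n)$ and $y=(\mu,\lambda)$, the Lagrangian is

$$L(u,p,e;w,y)=\int h(u,p)+\int w\cdot(\nabla u-p)+\lambda\cdot(Au-b-e)+\mu\Big(\int a_0u-b_0\Big), \tag{3.1}$$

and the dual program is

$$(\mathrm D)\qquad\text{maximize}\quad d(w,y)=\inf\big\{L(u,p,e;w,y):u\in H,\ p\in L^2(\Omega;\mathbb R^n),\ |e|\le\epsilon\big\}.$$

The Lagrangian in [12] has one more term, $\nu(\epsilon^2-|e|^2)$ with $\nu\ge0$. This does not change $d$: the term is nonnegative on the ball and vanishes on the sphere, where $-\lambda\cdot e$ attains its minimum $-\epsilon|\lambda|$. Leaving $e$ free and dualizing the constraint $|e|^2\le\epsilon^2$ in the usual way also produces $-\epsilon|\lambda|$.

Call the pair $(w,y)$ *admissible* if

$$\int\big|2\nabla z-\tfrac12zw\big|^2\le Q_y(z)\qquad\text{for all }z\in H. \tag{3.2}$$

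It suffices to verify this for bounded $z$. Indeed, the truncations $\max(-N,\min(z,N))$ and their gradients converge to $z$ and $\nabla z$, both a.e. and in $L^2$, and Fatou's lemma applies on the left.

**LEMMA 3.1.** *If $(w,y)$ is admissible, then $d(w,y)=-\sigma(y)$. Otherwise $d(w,y)=-\infty$.*

*Proof.* Minimizing over $e$ gives $d(w,y)=-\sigma(y)+\inf F$, where

$$F(u,p)=\int\big(h(u,p)+w\cdot(\nabla u-p)+a_yu\big).$$

By homogeneity, $\inf F$ is $0$ or $-\infty$. We must therefore show that $F\ge0$ if and only if $(w,y)$ is admissible. For $z\in H$ with $zw\in L^2$, expanding the square turns the inequality in (3.2) into

$$\int\Big(w\cdot\nabla(z^2)-\tfrac14z^2|w|^2+a_yz^2\Big)\ge0. \tag{3.3}$$

For bounded $z$, the left side of (3.3) is $F(z^2,\frac12z^2w)$. Hence $F\ge0$ implies admissibility.

Conversely, let $(w,y)$ be admissible and let $F(u,p)<\infty$, so that $u\ge0$. For $\delta>0$ put $z=\sqrt{u+\delta}\in H$. By (3.2) we have $zw\in L^2$, so (3.3) holds. By (2.1),

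$$h(u,p)-w\cdot p\ge-\tfrac14u|w|^2\ge-\tfrac14z^2|w|^2.$$

Together these give $F(u,p)\ge-\delta\int a_y$. Now let $\delta\downarrow0$. □

The next elementary lemma yields both the positivity and the uniqueness of the eigenfunction.

**LEMMA 3.2.** *Let $f,g\in H$ be nonnegative with $f\not\equiv0$. Suppose that $\nabla f=fq$ and $\nabla g=gq$ for some $q\in L^2(\Omega;\mathbb R^n)$. Then $f>0$ a.e., and $g$ is a constant multiple of $f$.*

*Proof.* For $\delta>0$, the function $\theta_\delta=f/(f+g+\delta)$ takes values in $[0,1]$ and satisfies

$$\nabla\theta_\delta=\frac{\delta f}{(f+g+\delta)^2}\,q.$$

The scalar factor lies in $[0,1]$ and tends to zero pointwise as $\delta\downarrow0$. Thus $\nabla\theta_\delta\to0$ in $L^2$. The limit $\theta=\lim\theta_\delta$ therefore has zero distributional gradient, and it is constant because $\Omega$ is connected.

Now $\theta=f/(f+g)>0$ on $\{f>0\}$, and $\theta=0$ on $\{f=0\}$. The first set has positive measure, so the second is null, and $g=(\theta^{-1}-1)f$. □

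**LEMMA 3.3.** *Let $(y,v)$ be feasible for* (E). *Then $v>0$ a.e., the field $w=4\nabla v/v$ is in $L^2$, and $(w,y)$ is admissible.*

*Proof.* Let $w_\delta=4\nabla v/(v+\delta)$ for $\delta>0$. For bounded $z\in H$, the function $\varphi=z^2/(v+\delta)$ belongs to $H$, and

$$4\nabla v\cdot\nabla\varphi=2z\,w_\delta\cdot\nabla z-\tfrac14z^2|w_\delta|^2=4|\nabla z|^2-\big|2\nabla z-\tfrac12zw_\delta\big|^2.$$

So (2.2) becomes

$$\int\big|2\nabla z-\tfrac12zw_\delta\big|^2=4\int|\nabla z|^2+\int a_yz^2\frac{v}{v+\delta}. \tag{3.4}$$

Define $w=4\nabla v/v$ on $\{v>0\}$ and $w=0$ elsewhere. Since $\nabla v=0$ a.e. on $\{v=0\}$, we have $w_\delta\to w$ a.e. and $\nabla v=\frac14vw$.

With $z=1$, formula (3.4) gives $\|w_\delta\|_2^2\le4\|a_y\|_1$, so $w\in L^2$ by Fatou's lemma. Lemma 3.2, with $f=v$ and $g=0$, shows that $v>0$ a.e. The right side of (3.4) therefore tends to $Q_y(z)$, and Fatou's lemma gives (3.2) for bounded $z$. □

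We can now compare the three programs.

**THEOREM 3.4.** *Let $\Omega$ be a bounded Lipschitz domain, let $a_0,\dots,a_m\in L^\infty(\Omega)$ and $\epsilon\ge0$, and assume* (H1)–(H3).

1. *Programs* (P), (D), *and* (E) *have solutions and share the same finite value.*
2. *Program* (D) *has exactly one solution. It equals $(4\nabla v/v,\,y)$ for every solution $(y,v)$ of* (E).
3. *If $\bar u$ solves* (P) *and $(y,v)$ solves* (E), *then $\bar u=cv^2$ for a constant $c>0$. If $b_0\ne0$, then $\bar u=v^2$, and the solutions of* (P) *and* (E) *are unique.*

*Proof.* Let $\bar u$ be any solution of (P), and let $\bar v=\sqrt{\bar u}$. By Lemma 3.1, (D) consists in maximizing $-\sigma(y)$ over the admissible pairs. Every such pair satisfies

$$0\le\int\big|2\nabla\bar v-\tfrac12\bar vw\big|^2\le Q_y(\bar v)=\gamma+y\cdot M\bar u\le\gamma+\sigma(y). \tag{3.5}$$

a) Write $V(\cdot)$ for the value of a program. Proposition 2.2, Lemma 3.3, and (3.5) give, in this order,

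$$\gamma=-\sigma(\bar y)\le V(\mathrm E)\le V(\mathrm D)\le\gamma.$$

Hence the values agree and $(\bar y,\bar v)$ solves (E). Moreover, the map $(y,v)\mapsto(4\nabla v/v,y)$ takes solutions of (E) to solutions of (D). This proves statement 1.

b) If $(w,y)$ solves (D), all members of (3.5) vanish. Since $\bar v>0$ a.e., we obtain $w=4\nabla\bar v/\bar v$. Also $Q_y(\bar v)=0$, while $Q_y\ge0$ by (3.2). So $\bar v$ satisfies (2.2) for $y$ as well as for $\bar y$. Subtracting the two equations gives $a_{y-\bar y}\bar v=0$, whence $y=\bar y$ by (H3). This proves statement 2.

c) If $(y,v)$ solves (E), statement 2 gives $\nabla v/v=\nabla\bar v/\bar v$. By Lemma 3.2, $\bar u=cv^2$ with $c>0$. Integration against $a_0$ gives $b_0=cb_0$. If $b_0\ne0$, then $\bar u=v^2$. As both solutions were arbitrary, both are unique. □

It remains to express the result in the form given in [12].

**THEOREM 3.5** (Noll). *Let $t\ge1$ be an integer and $\Omega$ a bounded domain of class $\mathcal C^{t+1}$. Let $a_0,\dots,a_m\in\mathcal C^{t-1}(\bar\Omega)$ be pseudo-Haar, with $\int a_0\ne0$. Suppose that $\epsilon\ge0$, $b_0\ne0$, and* (P) *is feasible. Then* (D) *is equivalent, in the sense of statements* 1 *and* 2 *of Theorem* 3.4, *to the following program in $(\mu,\lambda,v)\in\mathbb R\times\mathbb R^m\times W^{t+1,2}(\Omega)$:*

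$$\begin{array}{ll}\text{maximize}&-\mu b_0-\displaystyle\sum_{k=1}^m\lambda_kb_k-\epsilon|\lambda|\\[6pt] \text{subject to}&\Delta v=\dfrac14\Big(\mu a_0+\displaystyle\sum_{k=1}^m\lambda_ka_k\Big)v\quad\text{in }\Omega,\\[8pt] &\partial v/\partial n_\Omega=0\quad\text{on }\partial\Omega,\\[4pt] &v\ge0,\quad\displaystyle\int a_0v^2=b_0.\end{array}$$

*This program has a unique solution $(\bar\mu,\bar\lambda,\bar v)$, and $\bar v^2$ is the unique solution of* (P).

*Proof.* Assumptions (H1)–(H3) hold, and $b_0\neq0$ makes the condition $v\not\equiv0$ automatic. We need only check that the displayed Neumann problem has the same solutions as (2.2).

We use the standard regularity theorem [6, Thm. 9.26]: if $\Omega$ is bounded and of class $\mathcal C^{j+2}$, $j\ge0$, and $f\in W^{j,2}(\Omega)$, then the weak Neumann solution of $-\Delta v+v=f$ lies in $W^{j+2,2}(\Omega)$. Apply it with $f=(1-\frac14a_y)v$, successively for $j=0,\dots,t-1$. This places every solution of (2.2) in $W^{t+1,2}(\Omega)$. In that space the weak and strong forms are equivalent by Green's formula, with the boundary condition understood as a trace. So the displayed program is (E). □

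*Remarks.* 1) The cases $\epsilon>0$ and $\epsilon=0$ give Theorems 3.4 and 3.5 of [12], respectively. The Slater conditions and the restriction $t\ge n/2$ imposed there are not needed.

2) The condition $b_0\ne0$ is not written in [12], but the statements there require it. If $b_0=0$, then $v=0$ satisfies the displayed constraints for every $(\mu,\lambda)$. Since (H2) then means $|b|>\epsilon$, the supremum is $+\infty$. Theorem 3.4 gives the correct statement for this case: one excludes $v=0$ and recovers $\bar u$ up to a factor.

3) Given (H2) and (H3), assumption (H1) is necessary for (P) to have a solution. Suppose that $M1=0$ and that $\bar u$ is a solution. Then $\bar u+s$ is feasible for $s>0$, and $\mathcal I(\bar u+s)\to0$ as $s\to\infty$ by dominated convergence. Thus $\mathcal I(\bar u)=0$, so $\bar u$ is constant and $0=M\bar u\in C$, contrary to (H2).

## 4. Spectral form.

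For computation, [12] eliminates $\mu$ and $v$ from (E). This step also follows quickly, and it needs no sign condition on $a_0$. Assume $b_0>0$ and put

$$\rho(\lambda)=\inf\Big\{Q_{(0,\lambda)}(z):z\in H,\ \int a_0z^2=1\Big\}\in[-\infty,+\infty).$$

As an infimum of affine functions, $\rho$ is concave. For $a_0\equiv1$ it is the smallest Neumann eigenvalue of $-4\Delta+\sum_{k=1}^m\lambda_ka_k$.

**COROLLARY 4.1.** *Under the assumptions of Theorem* 3.4, *with $b_0>0$, the function*

$$\Phi(\lambda)=b_0\rho(\lambda)-\lambda\cdot b-\epsilon|\lambda|$$

*has maximum $\gamma$ on $\mathbb R^m$, attained only at $\bar\lambda$.*

*Proof.* The choice $z=\bar v/\sqrt{b_0}$ gives

$$b_0\rho(\lambda)\le Q_{(0,\lambda)}(\bar v)=\gamma+\lambda\cdot A\bar u\le\gamma+\lambda\cdot b+\epsilon|\lambda|, \tag{4.1}$$

so $\Phi\le\gamma$. Since $Q_{\bar y}\ge0$, we have $\rho(\bar\lambda)\ge-\bar\mu$, and hence $\Phi(\bar\lambda)\ge-\sigma(\bar y)=\gamma$.

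If $\Phi(\lambda)=\gamma$, equality holds throughout (4.1). Then $\bar v$ minimizes $Q_{(0,\lambda)}(z)/\int a_0z^2$ on the open subset of $H$ where the denominator is positive. Differentiating gives (2.2) for $\bar v$ and $y=(-\rho(\lambda),\lambda)$. As $-\sigma(y)=\Phi(\lambda)=\gamma$, the pair $(y,\bar v)$ solves (E). Theorem 3.4 gives $\lambda=\bar\lambda$. □
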